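# A Minimax Analysis of Accuracy Disparity in Private Aggregation of Teacher Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Private Aggregation of Teacher Ensembles (PATE), $k$ teachers label $m$ public inputs for a student. Tran, Dinh, Beiter and Fioretto bounded the disparate impact of privacy on this student for smooth losses. They recommended stronger regularization $\lambda$, more teachers, and soft labels.

This paper determines how far such remedies can go when the impact is measured by classification accuracy. It considers a binary logistic student, i.i.d. unit-norm public inputs, i.i.d. teachers, and privacy $\epsilon\le1$, $\delta\le\epsilon/4$ with respect to one teacher. For fixed dimension $d\ge5$, every $\lambda\ge1$ and $m\ge\max\{C,\epsilon\sqrt k\}$, the worst-case expected disparity of the best private aggregator, relative to majority voting, has order $\min\{1,\sqrt m/(\epsilon\sqrt k)\}$. It therefore grows with the amount of public data. For $\lambda<1$ the rate gains a factor $\lambda^{-1/2}$, up to logarithms, in a suitable dimension polylogarithmic in $1/\lambda$ and for large enough $m$.

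Soft labels do not improve the dependence on $m$, $k$ and $\epsilon$, even against a soft-label benchmark. Sampling a hard label from the soft label, in both the private and the non-private pipeline, does. For fixed $d\ge2$ and $\lambda$, and $m\ge\max\{C,\epsilon k\}$, it gives order $\min\{1,\sqrt m/(\epsilon k)\}$. No monotone, class-symmetric voting scheme that respects unanimity has a better rate.

## 1 Introduction

Differential privacy can lower the accuracy of a classifier more for one group than for another [5]. Tran, Dinh, Beiter and Fioretto [1] studied this effect in PATE [3]. For a logistic student with unit-norm inputs, they bound the expected distance between the private and non-private parameters by $\bar p/\lambda$, where $\bar p$ is the average probability that noise flips a label. They call this distance the *model sensitivity*, and use it to bound the excess risk of a smooth loss.

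The disparity that motivates their work is a disparity in accuracy. The later version [2] notes that its experiments use the 0/1 loss while its theory uses differentiable losses. Neither version shows which aggregator or voting scheme is best.

For binary logistic students with unit-norm inputs, and in the parameter ranges stated in the theorems, this paper makes the following contributions:

1. It proves a lower bound on the accuracy disparity of **every** private aggregator (Theorem 1). The bound grows like $\sqrt m$ and does not vanish as $\lambda\to\infty$.
2. It gives a group-blind aggregator that matches the bound, up to factors polynomial in $d$ and $\log(1/\lambda)$ (Theorem 2).
3. It shows that PATE's noisy vote, calibrated as in [1], loses a further factor $\sqrt m$ (Theorem 3).
4. It shows that soft labels face the same lower bound in $m$, $k$ and $\epsilon$ (Theorem 5).
5. It shows that sampled labels gain a factor $\sqrt k$, the most that a monotone, class-symmetric, unanimity-respecting scheme can gain (Theorem 6).

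## 2 Related Work

The closest works are [1, 2], whose bounds are upper bounds for one aggregator and smooth losses. Uniyal et al. [6] measure the accuracy disparity of PATE empirically. Liu et al. [11] study its learning rates. Hamm et al. [12] use soft labels to lower the sensitivity of a student's parameters.

For private empirical risk minimization, Mangold et al. [7] bound the change in accuracy-based fairness by the distance between two models times a quantity that depends on their margins. Kulynych et al. [8] compute, also in terms of the margin, how often output perturbation changes a decision. These results give no rate that holds uniformly over distributions. The impossibility results of Cummings et al. [9] and Sanyal et al. [10] concern exact equal opportunity and long-tailed data, respectively. The bounds below concern the change caused by privacy, for two groups of equal size in low dimension.

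Several ingredients are borrowed:

- Logistic regression sees its labels only through a mean vector [14].
- Heavy-tailed noise with a data-dependent scale is the smooth sensitivity method [13].
- Comparing inputs at distance $1/\epsilon$ is a standard lower bound technique [15].
- Label noise on confidently classified points can move a convex classifier elsewhere [16].
- Threshold functions embed with inverse-logarithmic margin [17].
- Shared random thresholds are a basic tool of replicable learning [19].
- Anti-concentration for a linear statistic plus a small remainder is in the spirit of [20].

## 3 Preliminaries: Differential Privacy

Two ensembles are *adjacent* if they differ in one teacher.

**Definition 1** ([4]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(T)\in E]\le e^\epsilon\Pr[\mathcal M(T')\in E]+\delta$ for all adjacent $T,T'$ and all events $E$.

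This is the guarantee through which PATE protects individual records. Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/4$.

Adding the inequalities for an event and its complement bounds the total variation distance between adjacent outputs by $\tanh(\epsilon/2)+\delta\le3\epsilon/4$. So if $T$ and $T'$ differ in at most $1/\epsilon$ teachers, then every function $G$ with values in $[-1,1]$ satisfies

$$|\mathbb E\,G(\mathcal M(T))-\mathbb E\,G(\mathcal M(T'))|\le 3/2.\tag{1}$$

## 4 Problem Settings and Goals

An individual $(x,a,y)\sim\Pi$ has a unit vector $x\in\mathbb R^d$, a group $a$ and a label $y\in\{\pm1\}$. The ensemble $T=(f^1,\dots,f^k)$ consists of an odd number of i.i.d. random classifiers, as results from running one learning algorithm on equal i.i.d. shards. The public inputs $x_1,\dots,x_m$ are i.i.d. from $\Pi$ and independent of $T$. An *instance* is a choice of $\Pi$ and of the law of a teacher.

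Let $S(x)=\sum_jf^j(x)$ be the vote margin. A *voting scheme* gives $x_i$ the label $v(S(x_i),\omega_i)\in[-1,1]$, where the $\omega_i$ are independent public seeds, uniform on $[-1,1]$. Unless stated otherwise, the scheme is the majority vote $v=\operatorname{sign}S$.

For $\mu\in\mathbb R^d$, define

$$\theta(\mu)=\arg\min_\theta\ \frac1m\sum_{i=1}^m\log\Big(2\cosh\frac{\langle\theta,x_i\rangle}2\Big)-\frac{\langle\theta,\mu\rangle}2+\lambda\|\theta\|^2 .$$

The non-private student is $\theta^*=\theta(\mu^*)$, where $\mu^*=\frac1m\sum_iv(S(x_i),\omega_i)x_i$. This is regularized logistic regression with the averaged loss, as in the proofs of [1]. It predicts $f^*(x)=\operatorname{sign}\langle\theta^*,x\rangle$, with $\operatorname{sign}0=-1$.

### Privacy

An *aggregator* maps the ensemble, the public inputs and the seeds to a classifier $\tilde f$. It is *private* if it is $(\epsilon,\delta)$-differentially private in $T$ for all public inputs and seeds. The classifier need not be linear, and need not come from noisy labels.

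### Fairness

Let $\operatorname{err}_a(f)=\Pr[f(x)\ne y\mid a]$. Following [1, 2], but with the 0/1 loss on fresh individuals, define the excess risk and the disparity by

$$R_a=\mathbb E_{\mathcal M}\operatorname{err}_a(\tilde f)-\operatorname{err}_a(f^*),\qquad \xi=\max_{a,a'}(R_a-R_{a'}).$$

Here $\mathbb E_{\mathcal M}$ averages only over the aggregator's private coins. The goal is to bound $\mathbb E\xi$, which also averages over teachers, public inputs and seeds.

Below, $c$ and $C$ denote positive absolute constants, $p_{\min}$ is the smallest group probability, and

$$\bar\lambda=\min\{\lambda,1\},\qquad L=\log(e/\bar\lambda),\qquad \kappa=\sqrt{(d/\bar\lambda)\log(2d/\bar\lambda)}.$$

## 5 Minimax Analysis: Roadmap

The table gives the worst-case order of $\mathbb E\xi$ for two equal groups, $\lambda\ge1$ and fixed $d\ge5$. Each entry holds in the range given by its theorems, which also say where it saturates. In each row the non-private student uses that row's voting scheme.

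| Voting scheme | Aggregator | Disparity | Theorems |
|---|---|---|---|
| Majority | noisy vote with deviation $\sigma$ | $\sigma\sqrt{m/k}$ | 3 |
| Majority | best possible | $\sqrt m/(\epsilon\sqrt k)$ | 1, 2 |
| Soft labels | any | at least $\sqrt m/(\epsilon\sqrt k)$ | 5 |
| Sampled labels | best possible | $\sqrt m/(\epsilon k)$ | 6 |
| Any regular scheme (Definition 4) | any | at least $\sqrt m/(\epsilon k)$ | 6 |

Section 6 treats majority voting. Section 7 gives the inequality behind the upper bounds, and Section 8 changes the voting scheme. All proofs are in the appendices.

## 6 Algorithm's Parameters

The main result is the following lower bound.

**Theorem 1.** Let $m\ge C\bar\lambda^{-5}$ and $d\ge CL^3$; when $\lambda\ge1$, $d\ge5$ suffices. There is an instance with two equal groups and linear teachers on which every private aggregator has

$$\mathbb E\xi\ \ge\ c\min\Big\{1,\ \frac{\sqrt{m/\bar\lambda}}{\epsilon\sqrt k\,L^2}\Big\}.$$

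The aggregator may know the instance, and it may sacrifice accuracy in order to equalize the groups.

The proof arranges that, as the median teacher moves through its typical range, the non-private student reverses its decision on a constant fraction of the population up to about $\sqrt{m/\bar\lambda}/L^2$ times. No private aggregator can follow a reversal that is fewer than $1/\epsilon$ teachers away.

The bound is attained by softening only the close votes.

**Definition 2** (Ramp aggregator). Let $\beta=\epsilon/(10d+12)$, $S_i=S(x_i)$ and $\Lambda=\frac1m\sum_ie^{-\beta|S_i|}$. Draw $W\in\mathbb R^d$ with density proportional to $(1+\|w\|)^{-(2d+2)}$. Release the student $\theta(\tilde\mu)$, where

$$\tilde\mu=\frac1m\sum_i\operatorname{sign}(S_i)\big(1-e^{-\beta|S_i|}\big)x_i+\Lambda W.$$

**Theorem 2.** The ramp aggregator is $(\epsilon,0)$-differentially private. On every instance,

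$$\mathbb E\xi\le\frac{C\kappa}{p_{\min}}\Big(\frac{d\sqrt m}{\epsilon\sqrt k}+\frac1{\bar\lambda^2\sqrt m}\Big),\qquad \mathbb E\|\theta(\tilde\mu)-\theta^*\|\le\frac{10d+12}{\lambda\epsilon\sqrt k}.$$

The first term in the parentheses dominates when $m\ge\epsilon\sqrt k/\bar\lambda^2$. In that range, for two equal groups, Theorems 1 and 2 match up to a factor $Cd^{3/2}L^2\sqrt{\log(2d/\bar\lambda)}$.

### 6.1 The impact of the regularization term $\lambda$

The model sensitivity bound of [1] falls like $1/\lambda$. In the range just described, with $d$ of order $L^3$, the optimal accuracy disparity falls like $\lambda^{-1/2}$, up to logarithms, until $\lambda=1$. After that it does not fall at all. Further regularization shrinks both students' scores, but a decision depends only on the sign of a score.

### 6.2 The impact of the ensemble size $k$ and the noise $\sigma$

PATE's *noisy vote* adds $\mathcal N(0,\sigma^2)$ noise to each class count and trains the student on the winning labels. When teachers are unanimous, its flipping probability is exponentially small in $k^2/\sigma^2$ [1, Theorem 2]. For general i.i.d. teachers the disparity decays only like $k^{-1/2}$.

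**Theorem 3.** On every instance, the noisy vote has

$$\mathbb E\xi\le\frac{C\kappa}{p_{\min}}\Big(\frac{\sigma\sqrt m}{\sqrt k}+\frac1{\bar\lambda^2\sqrt m}\Big).$$

If $m$ and $d$ are as in Theorem 1, $\sigma\ge C$ and $k\ge C\sigma^2\log m$, then on some instance with two equal groups it has

$$\mathbb E\xi\ge c\min\Big\{\frac1{\sqrt{\log m}},\ \frac{\sigma\sqrt{m/\bar\lambda}}{\sqrt k\,L^2}\Big\}.$$

The data-independent accounting of [1, Appendix A] requires $\sigma$ of order $\sqrt{m\log(1/\delta)}/\epsilon$. With this calibration the rate is linear in $m$ until it saturates, whereas the optimal rate is proportional to $\sqrt m$.

## 7 Student's Data Properties

The upper bounds make no assumption about distances to the decision boundary. They use only the randomness of the public sample.

**Theorem 4.** Fix an ensemble and a voting scheme with values in $\{\pm1\}$. Suppose an aggregator releases $\theta(\tilde\mu)$, and that for some function $\gamma\ge0$ and all public inputs and seeds,

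$$\big(\mathbb E_{\mathcal M}\|\tilde\mu-\mu^*\|^2\big)^{1/2}\le\frac1m\sum_i\gamma(x_i,\omega_i).$$

Let $\bar\gamma=\mathbb E\gamma(x,\omega)$. Then the two students disagree on a fresh individual with probability at most

$$C\kappa\big(\sqrt m\,\bar\gamma+\bar\lambda^{-2}m^{-1/2}\big).$$

Given the ensemble, $\mathbb E\xi$ is at most this quantity divided by $p_{\min}$.

The proof uses the fact that individuals near the boundary have large residuals under either label. Their presence in the public sample therefore makes their own scores fluctuate, and those scores are rarely very close to zero.

### 7.1 The impact of the number of public inputs

The next corollary is an analogue for accuracy of the bounds in [1].

**Corollary 1.** For a fixed ensemble, let $\bar p$ be the flipping probability of the noisy vote, averaged over $x\sim\Pi$. Then $\mathbb E\xi\le (C\kappa/p_{\min})(\sqrt m\,\bar p+\bar\lambda^{-2}m^{-1/2})$.

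Model sensitivity alone cannot give such a bound. Take $\lambda=\epsilon=1$, $d=5$ and $m=k\to\infty$. By Theorem 2 the model sensitivity of the ramp aggregator tends to zero on all instances. By Theorem 1 its worst-case disparity stays above a constant, as does that of every private aggregator.

### 7.2 The impact of norms and teacher agreement

In the instance of Theorem 1, the groups have the same size and the same input norms. They differ on only two inputs, and on both the teachers are unanimous and correct. The disparity comes from close votes on other individuals, transmitted through the student's parameters.

## 8 Mitigation Solution

The mitigation of [1] trains on noisy vote shares. It is a private aggregator, so Theorem 1 applies when it is compared with the majority-vote student. It is also natural to compare it with the non-private student trained on the *soft labels* $v=S/k$. This does not improve the dependence on $m$, $k$ and $\epsilon$.

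**Theorem 5.** Let the voting scheme be $v=S/k$, and let $m\ge16$. For all $d$ and $\lambda$ and every private aggregator, some instance with two equal groups has

$$\mathbb E\xi\ge c\min\{1,\sqrt m/(\epsilon\sqrt k)\}.$$

Soft labels reduce one teacher's typical effect from $1/\sqrt k$ to $1/k$. However, they can reduce the student's residuals, and with them the sampling fluctuation of its scores, by the same factor. Random rounding keeps the first effect and avoids the second.

**Definition 3** (Sampled label). The sampled label is $v(S,\omega)=\operatorname{sign}(S-k\omega)$. It equals $+1$ with probability equal to the vote share of $+1$.

**Definition 4.** A voting scheme is *regular* if $S\mapsto\mathbb E_\omega v(S,\omega)$ is nondecreasing, is odd, and equals $1$ at $S=k$.

Majority voting, soft labels and sampled labels are all regular.

**Theorem 6.** (a) For sampled labels, the ramp aggregator run on $S_i=S(x_i)-k\omega_i$ is $(\epsilon,0)$-differentially private. For every $\Pi$ and every fixed ensemble,

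$$\mathbb E\xi\le\frac{C\kappa}{p_{\min}}\Big(\frac{d\sqrt m}{\epsilon k}+\frac1{\bar\lambda^2\sqrt m}\Big).$$

(b) Let $d\ge2$ and $m\ge C$. For every $\lambda$, every regular scheme and every private aggregator, some instance with two equal groups has $\mathbb E\xi\ge c\min\{1,\sqrt m/(\epsilon k)\}$.

Consider fixed $d\ge5$ and $\lambda\ge1$, two equal groups, and large $m$. Guaranteeing a small constant disparity takes order $m/\epsilon^2$ teachers under majority voting, and at least that many under soft labels. Under sampled labels it takes order $\sqrt m/\epsilon$.

The method does not use the protected attribute. It also stays close to the soft-label student. The two non-private vectors $\mu^*$ differ by at most $m^{-1/2}$ in expected norm, so the two parameter vectors differ by at most $1/(4\lambda\sqrt m)$ in expected norm.

## 9 Discussion

The lower bounds are worst-case statements, and their instances depend on the parameters. As in [1], excess risk is defined conditionally on the trained ensemble. Which group is harmed can depend on the draw of the teachers, so the results do not say that one fixed group loses on average over retraining. They cover aggregators that are private with respect to a whole teacher, and do not cover methods that exploit how teachers were trained.

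Three questions remain open: the sharp dependence on $d$, the rate when $m$ is small enough that the second term of Theorem 2 dominates, and the sharp dependence on $\lambda$ for soft and sampled labels.

## 10 Conclusions

For logistic students in fixed dimension, and in the ranges above, this paper found the optimal worst-case accuracy disparity of private teacher aggregation. The disparity grows with the public sample, and regularization cannot remove it. A better aggregator saves a factor $\sqrt m$ over the noisy vote. A better voting scheme saves a further factor $\sqrt k$, and no regular scheme saves more.

## Appendix A. Privacy Analysis

Let $\mu_\beta$ be the first term of $\tilde\mu$ in Definition 2. Up to a constant depending only on $d$, the density of $\tilde\mu$ at $w$ is

$$\Lambda^{d+2}\big(\Lambda+\|w-\mu_\beta\|\big)^{-(2d+2)}.$$

Replacing a teacher changes each $S_i$ by at most $2$, with or without the shift $k\omega_i$. Move linearly between the two margin vectors in unit time. The function $s\mapsto\operatorname{sign}(s)(1-e^{-\beta|s|})$ has derivative $\beta e^{-\beta|s|}$, so $\mu_\beta$ moves at speed at most $2\beta\Lambda$. The same bound holds for $\Lambda$. The log density therefore changes by at most

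$$2\beta(d+2)+4\beta(2d+2)=(10d+12)\beta=\epsilon .$$

The student is a post-processing of $\tilde\mu$. This proves the privacy claims of Theorems 2 and 6(a). ∎

## Appendix B. Missing Proofs

Three standard facts are used.

**(F1)** (Berry–Esseen [21].) Consider a sum of $n$ i.i.d. variables, each bounded by $b$ in absolute value and with standard deviation $\varsigma>0$. It lies in any given interval of length $l$ with probability at most $C(l+b)/(\varsigma\sqrt n)$.

**(F2)** (Stirling's formula.) Let $S$ be a sum of $k$ i.i.d. signs, with $k$ odd. Then $\Pr[S=s]\le k^{-1/2}$ for $|s|\le k/2$. If each sign has mean at most $1/(2\sqrt k)$ in absolute value, then $\Pr[S=s]\ge ck^{-1/2}$ for odd $s$ with $|s|\le\sqrt k$.

**(F3)** (Johnson–Lindenstrauss [18].) For $M\ge2$ unit vectors and $0<t<1$, some linear map into dimension at most $Ct^{-2}\log M$ changes all their inner products, including squared norms, by at most $t$.

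### B.1 Linearizing the student

Fix a labeling rule with values in $\{\pm1\}$, possibly using seeds, and let $z$ be an input multiplied by its label. Write $\ell(t)=\log(1+e^{-t})$ and $r(t)=-\ell'(t)=1/(1+e^t)$. Then $\ell''=r(1-r)\le1/4$, $|\ell'''|\le1/4$ and $r\le\ell$.

Let $\theta_0$ minimize $F(\theta)=\mathbb E\ell(\langle\theta,z\rangle)+\lambda\|\theta\|^2$, and let $\hat F$ be the empirical version of $F$. Put $t=\langle\theta_0,z\rangle$ and $H=\nabla^2F(\theta_0)$. Then

$$2\lambda\theta_0=\mathbb E[r(t)z],\qquad 2\lambda I\preceq H\preceq(2\lambda+\tfrac14)I .$$

Define $g=-\nabla\hat F(\theta_0)$ and $V=\|g\|^2+\|\nabla^2\hat F(\theta_0)-H\|_F^2$. The variable $V$ is the squared norm of an average of $m$ i.i.d. centered vectors with second moment at most $2$. Hence $\mathbb EV\le2/m$. Likewise $\mathbb E\|g\|\le m^{-1/2}$.

For a test input $x$, put $u=H^{-1}x$ and $\zeta=r(t)\langle u,z\rangle$. Then $|\zeta|\le\|u\|$ and $\langle u,g\rangle=\frac1m\sum_i(\zeta_i-\mathbb E\zeta)$.

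**Lemma 1.** For every $\Delta\in\mathbb R^d$, the vector $\theta=\theta(\mu^*+\Delta)$ satisfies $\|\theta-\theta_0\|\le\|g+\Delta/2\|/(2\lambda)$ and

$$\big|\langle x,\theta\rangle-\langle x,\theta_0\rangle-\langle u,g\rangle-\tfrac12\langle u,\Delta\rangle\big|\le\|u\|\,(V+\|\Delta\|^2)/\bar\lambda^2 .$$

*Proof.* Let $e=g+\Delta/2$. Optimality gives $\nabla\hat F(\theta)-\nabla\hat F(\theta_0)=e$, so strong convexity gives the first claim. By Taylor's theorem,

$$\|H(\theta-\theta_0)-e\|\le\|\nabla^2\hat F(\theta_0)-H\|_F\frac{\|e\|}{2\lambda}+\frac{\|e\|^2}{32\lambda^2}\le\frac{V+\|\Delta\|^2}{\bar\lambda^2}.$$

The last step uses $2ab\le a^2+b^2$ and $\|e\|^2\le2\|g\|^2+\|\Delta\|^2/2$. Take the inner product with $u$. ∎

Let $\mathcal B=\{x:|\langle x,\theta_0\rangle|\le1\}$, $\Sigma=\mathbb E[xx^\top1_{\mathcal B}]$ and $h(x)=x^\top\Sigma^+x$, where $\Sigma^+$ is the pseudoinverse. Almost every $x\in\mathcal B$ lies in the range of $\Sigma$ and has $h(x)\ge1$. Moreover, $\mathbb E[h1_{\mathcal B}]\le d$. Define

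$$Q=4\sqrt{h(x)/\bar\lambda},\qquad Q'=4Q\sqrt{1+\log 8Q}.$$

The Cauchy–Schwarz and Jensen inequalities give $\mathbb E[Q'1_{\mathcal B}]\le C\kappa$.

**Lemma 2.** Let $x$ be a unit vector in the range of $\Sigma$. Let $s^2=\mathbb E\zeta^2$ and $\varsigma^2=\operatorname{Var}\zeta$. Then $\|u\|\le Qs$. Moreover, either $\|u\|\le Q'\varsigma$ or $|\langle x,\theta_0\rangle|\ge s/4$.

*Proof.* We have $\langle u,x\rangle\ge2\lambda\|u\|^2$ and $\langle u,x\rangle\ge1/(2\lambda+\frac14)$. Multiplying gives $\langle u,x\rangle^2\ge\frac89\bar\lambda\|u\|^2$. On $\mathcal B$, either label gives $r(t)\ge r(1)$. Hence

$$s^2\ge r(1)^2u^\top\Sigma u\ge\frac{r(1)^2\langle u,x\rangle^2}{h(x)}\ge\frac{\bar\lambda\|u\|^2}{16h(x)},$$

which is the first claim.

For the second claim, the formulas for $H$ and $2\lambda\theta_0$ give

$$\langle x,\theta_0\rangle=\langle u,H\theta_0\rangle=\mathbb E[\zeta w],\qquad w=1+t(1-r(t))\ge1-\tfrac1e\ge\tfrac12 .$$

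Let $b=\log8Q$ and $w'=\min\{w,1+b\}$. Since $|\zeta|\le\|u\|e^{-t}$ and $0\le w-w'\le(t-b)_+$,

$$|\mathbb E[\zeta(w-w')]|\le\|u\|e^{-b-1}\le s/20 .$$

Suppose $\|u\|>Q'\varsigma$. Then $\varsigma\le s/(4\sqrt{1+b})$, so $|\mathbb E\zeta|\ge0.96s$. Also, because $\mathbb Ew'\ge1/2$,

$$|\operatorname{Cov}(\zeta,w')|\le\varsigma\sqrt{(1+b)\mathbb Ew'}\le0.36\,s\,\mathbb Ew'.$$

Thus $|\mathbb E[\zeta w']|\ge0.6\,s\,\mathbb Ew'\ge0.3s$, and so $|\langle x,\theta_0\rangle|\ge s/4$. ∎

### B.2 Upper bounds

**Proof of Theorem 4.** Assume $m\ge\max\{2,\bar\lambda^{-4}\}$, since otherwise the bound is trivial. Let $\Delta=\tilde\mu-\mu^*$ and $\Gamma=\frac1m\sum_i\gamma(x_i,\omega_i)$.

By Markov's inequality, $\|\Delta\|>\bar\lambda^2$ has probability at most $\bar\gamma/\bar\lambda^2\le\sqrt m\,\bar\gamma$. For $x\notin\mathcal B$, disagreement requires one student to be at distance more than $1$ from $\theta_0$. By Lemma 1 this has probability at most $(m^{-1/2}+\bar\gamma)/\bar\lambda$. Both probabilities are within the claimed bound.

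Now fix $x\in\mathcal B$ in the range of $\Sigma$, and let $Y=\langle x,\theta_0\rangle+\langle u,g\rangle$. If $\|\Delta\|\le\bar\lambda^2$ and the students disagree at $x$, Lemma 1 gives

$$|Y|\le\|u\|\big(V/\bar\lambda^2+2\|\Delta\|\big).$$

Let $U$ be an independent variable with $\Pr[U\ge b]=\min\{1,b^{-2}\}$ for $b>0$, so that $\mathbb EU=2$. Given the sample, Chebyshev's inequality shows that $\Gamma U$ stochastically dominates $\|\Delta\|$. Replacing $\|\Delta\|$ by $\Gamma U$ therefore only increases the probability of the displayed event.

Split the sample into two parts, each of size at least $m/3$. Let $V_j$ and $\Gamma_j$ be computed from part $j$ alone, and put $\rho_j=V_j/\bar\lambda^2+2\Gamma_jU$. By convexity,

$$V/\bar\lambda^2+2\Gamma U\le\max\{\rho_1,\rho_2\},\qquad\text{and}\qquad \mathbb E\rho_j\le6/(m\bar\lambda^2)+4\bar\gamma .$$

In both cases of Lemma 2,

$$\Pr\big[|Y|\le\|u\|\rho_j\big]\le CQ'\big(\sqrt m\,\mathbb E\rho_j+m^{-1/2}\big).\tag{2}$$

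In the first case, condition on $U$ and on part $j$, and apply (F1) to the other part. In the second case, the event implies $|\langle u,g\rangle|+Qs\rho_j\ge s/4$. By Markov's inequality this has probability at most $4(m^{-1/2}+Q\,\mathbb E\rho_j)$.

Sum (2) over $j$ and integrate over $x$, using $\mathbb E[Q'1_{\mathcal B}]\le C\kappa$. This bounds the disagreement probability. Finally, $|R_a|$ is at most the disagreement probability within group $a$, which gives the claim about $\xi$. ∎

**Proof of Theorems 2 and 6(a).** The first part of (F2) gives, for every $x$ and $\beta>0$,

$$\mathbb E_Te^{-\beta|S(x)|}\le\frac1{\sqrt k\sinh\beta}+e^{-\beta k/2}\le\frac2{\beta\sqrt k}.\tag{3}$$

In polar coordinates, $\mathbb E\|W\|^2$ is the ratio of beta functions $\mathrm B(d+2,d)/\mathrm B(d,d+2)=1$. Also $\|\mu_\beta-\mu^*\|\le\Lambda$. So Theorem 4 applies with $\gamma(x_i,\omega_i)=2e^{-\beta|S_i|}$.

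For majority voting, (3) gives $\mathbb E_T\bar\gamma\le4/(\beta\sqrt k)$. For sampled labels, integrating over $\omega$ gives $\bar\gamma\le2/(\beta k)$ for every ensemble. The model sensitivity bound follows because $\theta(\cdot)$ is $1/(4\lambda)$-Lipschitz, by strong convexity. ∎

**Proof of Corollary 1 and the upper bound in Theorem 3.** Let $p(x)$ be the flipping probability, and let $\hat p$ be its average over the sample. Flips are independent, so

$$(\mathbb E_{\mathcal M}\|\tilde\mu-\mu^*\|^2)^{1/2}\le2\hat p+2\sqrt{\hat p/m}\le3\hat p+1/m .$$

Theorem 4 with $\gamma=3p+1/m$ gives the corollary. Next, $p(x)\le\frac12e^{-S(x)^2/(4\sigma^2)}\le\frac e2e^{-|S(x)|/\sigma}$. So (3) gives $\mathbb E_T\bar p\le e\sigma/\sqrt k$. ∎

### B.3 The hard instance

**Block codes.** Suppose first that $\lambda<1$ and $16\lambda n^4\le1/2$, where $n=\lceil\log_2(1/\lambda)\rceil$. Set $B=2^n$ and $\eta=4n^2\sqrt\lambda$.

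Number the leaves of a binary tree of depth $n$ from left to right, and assign orthonormal vectors to its non-root nodes. For a leaf $i$, let $\phi_i$ be $n^{-1/2}$ times the sum of the vectors along its path. Let $w_i$ be $n^{-1/2}$ times the signed sum of the vectors of the siblings of those nodes, with sign $+$ for right siblings and $-$ for left ones. Then $\langle w_j,\phi_i\rangle$ equals $1/n$, $0$ or $-1/n$ according as $i>j$, $i=j$ or $i<j$.

Apply (F3) with error $1/(10n)$ and renormalize. This gives unit vectors in dimension at most $Cn^3$ with

$$\operatorname{sign}(i-j)\langle w_j,\phi_i\rangle\ge\frac1{2n}\quad(i\ne j),\qquad|\langle w_j,\phi_j\rangle|\le\frac1{2n}.\tag{4}$$

For all other $\lambda$, set $B=1$, $\phi_1=1\in\mathbb R$ and $\eta^2=1/2$. In both cases,

$$B\le2/\bar\lambda,\qquad\bar\lambda/2\le\eta^2\le\min\{1/2,\ C\bar\lambda L^4\}.$$

**Inputs.** Assume $m\ge C_0\bar\lambda^{-5}$. Below, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in all other parameters. Let $N$ be the largest multiple of $B$ not exceeding $\sqrt m/(8000\eta)$, and let $\nu=1/(8N)$. For large $C_0$,

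$$\frac{1000\eta}{\sqrt m}\le\nu\le\frac{2000\eta}{\sqrt m},\qquad\frac1{m\nu\bar\lambda^2}+\frac\nu{\bar\lambda^2}=o(1).\tag{5}$$

There are two kinds of input.

- The four *boundary points* $(\pm\alpha,\pm\eta,0)$, with $\alpha=\sqrt{1-\eta^2}$, have mass $1/8$ each. Write $x^\circ=(\alpha,\eta,0)$.
- The $4N$ *atoms* $l=1,\dots,4N$ have mass $\nu$ each and form $B$ consecutive blocks of equal size. Atom $l$ in block $i$ has features $(0,s_l,\phi_i)/\sqrt2$. On each quadruple $4p+1,\dots,4p+4$, the signs $s_l$ are $-,+,+,-$.

Let $v_j$ be the labeling that is $-1$ on atoms $l\le j$ and $+1$ everywhere else.

Some atoms have identical features. To separate them, append the coordinates $(\tau l,\tau)$ to each input, using $l=4N+1$ for boundary points, and renormalize. Each $v_j$ is then a linear classifier. There are finitely many samples with labels in $\{\pm1\}$, and the student is continuous in $\tau$. So for small enough $\tau>0$, every score at $\pm x^\circ$ that is nonzero at $\tau=0$ keeps its sign. Only nonzero scores are used below, so all calculations are made at $\tau=0$. The total dimension is at most $CL^3$, and it is $5$ when $\lambda\ge1$. Larger dimensions are reached by padding with zeros.

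**Groups.** Individuals at $x^\circ$ belong to group $0$, and those at $-x^\circ$ belong to group $1$. All others are assigned by a fair coin. The true label is $+1$ on boundary points and is any fixed function on atoms. The groups have equal size, and every classifier $f$ satisfies

$$G(f):=4\big(\operatorname{err}_1(f)-\operatorname{err}_0(f)\big)=1[f(-x^\circ)\ne1]-1[f(x^\circ)\ne1]\in[-1,1].$$

Therefore $\xi=\frac14|\mathbb E_{\mathcal M}G(\tilde f)-G(f^*)|$. If a student's score at $x^\circ$ is nonzero, then $G$ is the sign of that score.

Call quadruple $p$ *active* if the score at $x^\circ$ is positive under $v_{4p+1}$ and negative under $v_{4p+3}$. This event depends only on the public sample.

**Lemma 3.** For large $C_0$, each quadruple is active with probability at least $0.9$.

*Proof.* Use Section B.1 with the reference labeling $v_{4p+2}$ and the test input $x^\circ$. The law of $z$ is invariant under negating the first coordinate, and under negating the second. Hence $\theta_0=(0,0,\vartheta)$, and the first two coordinate vectors are eigenvectors of $H$.

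We first show that

$$\mathbb E[r(t)1_{\rm atom}]\le\eta^2.\tag{6}$$

If $B=1$, this holds because the atoms have total mass $1/2$. Otherwise, note that $\vartheta$ minimizes the atoms' contribution to the loss plus $\lambda\|\vartheta\|^2$. Compare it with $2\sqrt2\,n^2w_j$, where block $j$ contains quadruple $p$. By (4), this vector has margin at least $n$ outside block $j$, and margin at most $n$ in absolute value inside it. Its objective value is therefore at most

$$e^{-n}+(1+n)/B+8\lambda n^4\le16\lambda n^4=\eta^2 .$$

Since $r\le\ell$, (6) follows.

Boundary points have $t=0$. So $H_{11}=2\lambda+\alpha^2/8\ge2\lambda+1/16$, and (6) gives $H_{22}\le2\lambda+\eta^2$. We have $u=(u_1,u_2,0)$ with $u_1=\alpha/H_{11}$ and $u_2=\eta/H_{22}$. Since either $\eta^2=1/2$ or $\lambda\le\eta^2$,

$$\frac{u_1}{\eta u_2}\le\frac{2\lambda+\eta^2}{\eta^2(2\lambda+1/16)}\le48,\qquad\text{so}\qquad\|u\|\le50u_2 .$$

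Also $\mathbb E\zeta=2\lambda\langle u,\theta_0\rangle=0$, and

$$\mathbb E\zeta^2=\tfrac18(\alpha^2u_1^2+\eta^2u_2^2)+\tfrac12u_2^2\,\mathbb E[r(t)^21_{\rm atom}].$$

Thus $Z=\langle u,g\rangle/u_2$ is centered, with standard deviation between $\eta/(3\sqrt m)$ and $17\eta/\sqrt m$.

The two middle atoms of the quadruple share a feature vector $x_{\rm mid}$, and $\langle u,x_{\rm mid}\rangle=u_2/\sqrt2$. Any relabeling of the samples at those atoms changes $\mu^*$ by $2Dx_{\rm mid}$ for some scalar $D$. By Lemma 1, the resulting student $\theta$ satisfies

$$\Big|\frac{\langle x^\circ,\theta\rangle}{u_2}-Z-\frac D{\sqrt2}\Big|\le\frac{50(V+4D^2)}{\bar\lambda^2}.\tag{7}$$

If $\mathbb ED^2\le2\nu^2$, then by (5) the right side has expectation $o(1)\nu$.

Under $v_{4p+1}$, $D$ is the empirical frequency of atom $4p+2$. It has mean $\nu$ and variance at most $\nu/m=o(1)\nu^2$. Therefore

$$\mathbb E\Big|\frac{\langle x^\circ,\theta\rangle}{u_2}-\frac\nu{\sqrt2}\Big|\le\frac{17\eta}{\sqrt m}+o(1)\nu\le0.02\,\nu .$$

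By Markov's inequality the score is positive with probability at least $0.97$. Under $v_{4p+3}$, $D$ is minus the frequency of atom $4p+3$, and the same argument gives a negative score. ∎

**Teachers.** Given an integer $1\le P\le N$, cut $[0,1]$ at the points

$$b_i=\frac12+\frac{i-P}{4P\sqrt k},\qquad i=1,\dots,2P-1 .$$

This gives cells $0,\dots,2P-1$, each of length at least $1/(4P\sqrt k)$. Each teacher draws a uniform point of $[0,1]$ and uses $v_{2i+1}$ if the point lies in cell $i$. These labelings are nested, so the majority labeling is that of the median teacher.

For $0\le p<P$, let $S_p$ be the number of teachers left of $b_{2p+1}$ minus the number right of it. This is the vote margin on the middle atoms of quadruple $p$. For odd $s$ with $1\le s\le\sqrt k$, define

$$E_{p,s}=\{S_p=s,\ \text{median in cell }2p\},\qquad E_{p,-s}=\{S_p=-s,\ \text{median in cell }2p+1\}.$$

All these events are disjoint. If $p$ is active, then $G(f^*)=1$ on $E_{p,s}$ and $G(f^*)=-1$ on $E_{p,-s}$. By (F2),

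$$\mathbb E\xi\ge\frac c{\sqrt k}\sum_{p<P}\sum_{s}A_{p,s},\qquad A_{p,s}=\mathbb E[\xi1_{E_{p,s}}\mid S_p=s]+\mathbb E[\xi1_{E_{p,-s}}\mid S_p=-s].\tag{8}$$

Given $S_p$, the teachers on each side of $b_{2p+1}$ are independent and uniform on that side.

### B.4 Lower bounds for majority voting

**Proof of Theorem 1.** Let $q=\min\{1/\epsilon,\sqrt k\}$ and $P=\max\{1,\min\{N,\lfloor\sqrt k/(128q)\rfloor\}\}$. Fix $p<P$ and an odd $s\le q$.

Given $S_p=\pm s$, the event $E_{p,\pm s}$ has probability at least $3/4$. For $P=1$ it is certain. Otherwise, it suffices that the cell next to the cut on the majority side contain at least $s$ teachers. That count is binomial with mean at least $\sqrt k/(8P)\ge16q$, so Chebyshev's inequality gives the claim.

Draw $T$ conditionally on $S_p=s$. Choose $s$ of its left-hand teachers uniformly at random, and redraw them uniformly on the right. The result $T'$ has the law of the ensemble conditioned on $S_p=-s$.

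With probability at least $0.9\cdot\frac12$, quadruple $p$ is active, $T\in E_{p,s}$ and $T'\in E_{p,-s}$. The two non-private values of $G$ then differ by $2$. By (1), the two private expectations differ by at most $3/2$. So $\xi(T)+\xi(T')\ge1/8$, and hence $A_{p,s}\ge1/20$.

There are at least $q/3$ odd values $s\le q$. So (8) gives

$$\mathbb E\xi\ge\frac{cPq}{\sqrt k}\ge c'\min\Big\{1,\frac N{\epsilon\sqrt k}\Big\}.$$

Finally, $N\ge c\sqrt m/\eta\ge c'\sqrt{m/\bar\lambda}/L^2$. ∎

**Proof of the lower bound in Theorem 3.** Let $c_1$ be a small constant. Take $P=\min\{N,\lfloor c_1\sqrt k/(\sigma\sqrt{\log m})\rfloor\}$. The hypotheses ensure that $P\ge1$ and $1\le c_1\sigma\le\sqrt k$. Fix $p<P$ and an odd $s\le c_1\sigma$, and condition on $S_p=s$ or on $S_p=-s$.

Each of the cells $2p$ and $2p+1$ holds a binomial number of teachers with mean at least $\sqrt k/(16P)$. With probability at least $0.99$, both counts exceed half that value. The median then lies in the required cell. Moreover, every input other than the two middle atoms has vote margin at least $10\sigma\sqrt{\log m}$ in favor of its label under $v_{4p+2}$. By a union bound, none of those labels is flipped, except with probability $0.01$.

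On the middle atoms, the noisy labels are independent, with mean at most $s/\sigma\le c_1$ in absolute value. The two atoms have equal mass and opposite reference labels. So the scalar $D$ in (7) satisfies $\mathbb ED^2\le c_1^2\nu^2+2\nu/m$. The student $\theta$ obtained by relabeling only these atoms therefore has

$$\mathbb E\big|\langle x^\circ,\theta\rangle/u_2-Z\big|\le(c_1+o(1))\nu .$$

By (F1) and (5), $\Pr[|Z|\le\sqrt{c_1}\,\nu]\le C\sqrt{c_1}+o(1)$. Choose $c_1$ small and then $C_0$ large, and apply Markov's inequality. With conditional probability at least $0.8$, all of the following hold: quadruple $p$ is active, $E_{p,\pm s}$ occurs, and the private score and $Z$ are nonzero with the same sign.

The variable $Z$ is independent of the teachers. When $S_p=s$, the private and non-private values of $G$ are opposite on this event if $Z<0$. When $S_p=-s$, they are opposite if $Z>0$. Since $G(f^*)=\pm1$ is an extreme value of $G$, these differences cannot cancel inside $\mathbb E_{\mathcal M}$. Hence

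$$A_{p,s}\ge\tfrac12\big(\Pr[Z<0]-0.2\big)+\tfrac12\big(\Pr[Z\ge0]-0.2\big)=0.3 .$$

Now (8) gives $\mathbb E\xi\ge cP\sigma/\sqrt k$, which is the claim. ∎

### B.5 Lower bounds for other voting schemes

Fix a voting scheme, an input distribution with a point $x^\circ$ of mass at least $1/4$, a law of *ordinary* teachers, and one *special* classifier. Draw $k$ ordinary teachers and a uniformly random order on them. Let $T_J$ be the ensemble in which the first $J$ are replaced by the special classifier, and let $f_J^*$ be its non-private student. All the students $f_J^*$ use the same public inputs and seeds.

**Lemma 4.** Let $K$ be an integer with $1\le K\le(k+1)/2$. Suppose that $\Pr[f_0^*(x^\circ)\ne f_J^*(x^\circ)]\ge1/4$ whenever $K\le J<2K$. Then every private aggregator has $\mathbb E\xi\ge c\min\{1,1/(\epsilon K)\}$ on some instance with two equal groups.

*Proof.* Assign groups by a fair coin. Let $y=-1$ for members of group $1$ at $x^\circ$, and $y=+1$ otherwise. Then

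$$\xi\ge\tfrac14\,|\mathbb E_{\mathcal M}\tilde f(x^\circ)-f^*(x^\circ)|.$$

Let $e_J$ be the expectation of this absolute value under $T_J$.

Put $q=\min\{K,\lfloor1/\epsilon\rfloor\}$. For $1\le i\le q$, follow the chain $0,i,i+q,i+2q,\dots$ up to its first term that is at least $K$. That term is less than $2K$. With probability at least $1/4$, the decisions at the two ends differ, and then two consecutive terms have opposite decisions. By (1), the absolute values at these two terms sum to at least $1/2$. Summing over the chains gives

$$qe_0+\sum_{J=1}^{2K-1}e_J\ge q/8 .$$

Consider the instances in which each teacher is independently special with probability $\pi$. If $e_0\ge1/16$, take $\pi=0$. Otherwise, draw $\pi$ uniformly from $[0,\pi_0]$, where $\pi_0=\min\{1,4K/(k+1)\}$. The probability of exactly $J<2K$ special teachers is then

$$\frac{\Pr[\operatorname{Bin}(k+1,\pi_0)\ge J+1]}{\pi_0(k+1)}\ge\frac1{8K}.$$

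This uses the fact that the binomial has an integer mean, at least $2K$, which is also its median. So some $\pi$ gives $\mathbb E\xi\ge q/(512K)$. ∎

**Proof of Theorem 5.** Let the inputs be uniform on $\{x^\circ,-x^\circ\}$, identified with $\{+1,-1\}$. The student's decision at $x^\circ$ is $\operatorname{sign}\mu^*$, for every $\lambda$. An ordinary teacher is the constant $+1$ or the constant $-1$, by a fair coin. The special teacher is $x\mapsto x$.

Under $T_J$ we have $k\mu^*=S'\bar x+J$. Here $\bar x$ is the sample mean and $S'$ is an independent sum of $k-J$ fair signs. For $J=0$, symmetry shows that the decision is $-1$ with probability at least $1/2$.

Let $K=\lceil2\sqrt{k/m}\rceil$, which is at most $(k+1)/2$ because $m\ge16$. Since $\mathbb E(S'\bar x)^2\le k/m$, the decision for $J\ge K$ is $+1$ with probability at least $3/4$. Apply Lemma 4. ∎

**Proof of Theorem 6(b).** Let $m\ge128^2$ and $K=\lceil64k/\sqrt m\rceil\le(k+1)/2$. Let $\chi(j)$ be the mean label when $j$ teachers vote $+1$, and define

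$$\psi_p(J)=\mathbb E\,\chi\big(J+\operatorname{Bin}(k-J,p)\big).$$

This function is nondecreasing in $J$. We claim that some $p\in[0,1]$ satisfies

$$\psi_p(K)-\psi_p(0)\ge K/(2k).\tag{9}$$

If $\chi(K)\ge-1/2$, take $p=0$. Otherwise, average over a uniform $p$, which makes each binomial uniform on its range. Class symmetry gives $\sum_{j=0}^k\chi(j)=0$. The average of the left side of (9) is therefore $-\sum_{j<K}\chi(j)/(k-K+1)\ge K/(2k)$. This proves the claim.

Fix such a $p$, and let $b=(\psi_p(0)+\psi_p(K))/2$. Give mass $(3-b)/8$ to a unit vector $x^\circ$ and mass $(3+b)/8$ to $-x^\circ$. All teachers vote $+1$ on both. Spread the remaining mass $1/4$ uniformly over $M$ further unit vectors within distance $\tau$ of $x^\circ$. An ordinary teacher votes $+1$ on each of these independently with probability $p$. The special teacher votes $+1$ on all of them.

First consider the idealization in which these $M$ vectors equal $x^\circ$ and every sample among them receives fresh votes. Under $T_J$, the scalar $\mu^*$ is an average of $m$ i.i.d. variables in $[-1,1]$ with mean $(\psi_p(J)-b)/4$. By (9), this mean is at most $-4/\sqrt m$ for $J=0$, and at least $4/\sqrt m$ for $J\ge K$. By Chebyshev's inequality, for each $J\ge K$, with probability at least $7/9$ we have both $\mu^*\le-1/\sqrt m$ under $T_0$ and $\mu^*\ge1/\sqrt m$ under $T_J$. The two decisions at $x^\circ$ then differ.

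The actual votes can be coupled to equal the idealized ones unless one of the $M$ vectors is sampled twice, which has probability at most $m^2/M$. The student is uniformly continuous in its inputs and labels. So for small $\tau$, its decision agrees with the idealized one whenever $|\mu^*|\ge1/\sqrt m$. For large $M$, the hypothesis of Lemma 4 therefore holds, and the theorem follows. ∎
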